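# Sufficient optimality conditions for almost every extremal of a Lipschitz Lagrangian with more than 3/2 derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the basic problem of the calculus of variations in any dimension. The Lagrangian is smooth and uniformly convex in the velocity, and it is locally Lipschitz together with its velocity derivatives. Its first derivatives are assumed to have only slightly more than half an $L^2$ derivative in the state. We prove that almost every extremal nevertheless has a second variation, is a strong local minimum before its first conjugate point, and is not a weak one beyond it. The dual Riccati inequality still gives a relative minimum. This covers metrics and potentials of class $C^{1,\alpha}$, $\alpha>1/2$, and Lipschitz ones of class $W^{2,p}$, $p>1$. The conclusion can fail for $\alpha<1/2$. In high dimension it can also fail if Lipschitz continuity is relaxed to Hölder continuity. The borderline exponent $1/2$ is left open.

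**Keywords:** calculus of variations, Jacobi condition, dual Riccati inequality, rough Lagrangian, velocity averaging, entropy

## 1. The basic problem and its flow

Fix an interval $[a,b]$ and a function $L(t,x,v)$ on $[a,b]\times R^n\times R^n$. As in Młynarska (1997), *the problem V* is to minimize

$$J(x)=\int_a^b L(t,x(t),\dot x(t))\,dt$$

among absolutely continuous arcs with given end points. In that paper, and in Clarke, Zeidan (1986), $L$ is of class $C^2$, and a minimum is certified by a Riccati inequality built from the second derivatives of $L$. We ask how many derivatives such a test really needs. Our assumptions are the following.

**(A1)** $L$ is smooth in $v$, and $L$ and all its $v$-derivatives are locally Lipschitz in $(t,x,v)$. For $x$ in any bounded set, $L_{vv}\ge c\,\mathrm{Id}$ with $c>0$ independent of $t$ and $v$.

**(A2)** For some $s\in(1/2,1)$, the functions $L_x$, $L_{vt}$ and all their $v$-derivatives, multiplied by any smooth cutoff in $(x,v)$, belong to $L^2(dt\,dv;H^s(dx))$.

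They hold for $L=\frac12\langle g(x)v,v\rangle-U(x)$ when the Riemannian metric $g$ and the potential $U$ are $C^{1,\alpha}$ with $\alpha>1/2$. They also hold when $g,U$ are Lipschitz and $W^{2,p}_{loc}$ with $p>1$, since $L^\infty\cap W^{1,p}\subset H^s$ for $s<p/2\le1$.

Theorem 3.1 establishes Jacobi's theory along almost every extremal under (A1), (A2), with no restriction on $n$. Theorem 3.2 gives the counterexamples. We begin with the meaning of "almost every".

The Euler equation reads

$$\ddot x=F(t,x,\dot x),\qquad F=L_{vv}^{-1}(L_x-L_{vx}v-L_{vt}).\tag{1}$$

The field $F$ is defined for almost all $(t,x)$ and all $v$, and we put $F=0$ elsewhere. It is locally bounded with its $v$-derivatives. It has the regularity described in (A2), because Lipschitz functions multiply $H^s$ for $s<1$.

DEFINITION 1.1 *An extremal is a $C^1$ curve with absolutely continuous derivative that satisfies (1) almost everywhere. A regular family is a Borel measure $\Pi$ on extremals under which the law of $(\gamma(t),\dot\gamma(t))$ has a density bounded uniformly in $t$. A property holds for almost every extremal if it holds $\Pi$-almost everywhere for every regular family $\Pi$.*

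This is the framework of DiPerna, Lions (1989) and Ambrosio (2004), and regular families come from the usual compactness argument. Mollify $L$ in $(t,x)$. The resulting flows preserve $\det L_{vv}\,dx\,dv$. Suppose that their trajectories from a bounded set of initial data stay uniformly bounded. Then any weak limit of their laws is a regular family whose initial law is Lebesgue measure on that set. The boundedness always holds on short intervals. It holds on all intervals for Newton's equation with a bounded force, and for geodesics of a metric comparable to the Euclidean one.

For Newton's equation, Champagnat, Jabin (2010) proved uniqueness of the flow when the force is in $H^{3/4}\cap L^\infty$. They also showed that their stability estimate fails below the exponent $1/2$. Our first step is a stability estimate for all $s>1/2$. It uses the half-derivative gain of velocity averaging (Golse, Lions, Perthame, Sentis, 1988). As in Catellier, Gubinelli (2016), we measure the regularity of a field after integrating it along a curve.

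Take $[a,b]=[0,1]$. It is enough to consider extremals with $|\gamma|+|\dot\gamma|\le R$ for a fixed $R$. Multiply $L$ and $F$ by a cutoff equal to $1$ for $|x|,|v|\le R+2$. Regard the products as functions $\mathbf L(t,x)$, $\mathbf F(t,x)$ with values in the Hilbert space $H^{n+3}(dv)$, whose norm is written $|\cdot|$. Evaluation at $v$ is a bounded functional on this space and is Lipschitz in $v$.

For $\lambda=1,2,4,\dots$, the Littlewood–Paley pieces in $x$ satisfy

$$\|\mathbf F_\lambda\|_2\le C\lambda^{-s},\qquad \|\mathbf L_\lambda\|_2\le C\lambda^{-1-s},\qquad \|\mathbf L_\lambda\|_\infty\le C\lambda^{-1}.\tag{2}$$

Constants never depend on $\lambda$. For $\lambda\ge2$, let $\mathcal B_\lambda$ consist of the Hilbert-valued $g\in L^2(dt\,dx)$ with spatial spectrum in $\lambda/2\le|\xi|\le2\lambda$. Write $\|g\|_{2,I}$ for the $L^2$ norm over $I\times R^n$. For an interval $I$ put

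$$\|h\|_I=\sup_I|h|+\int_I|\dot h|,\qquad T_I(g,\gamma)=\sup_{I'\subset I}\Big|\int_{I'}g(t,\gamma(t))\,dt\Big|,$$

$$T_I^*(g,\gamma)^2=\int T_I(g,\gamma+y)^2w_\lambda(y)\,dy,\qquad w_\lambda(y)=\lambda^n(1+\lambda|y|)^{-n-1}.$$

Here $I'$ runs over subintervals. We omit the subscript of $T,T^*$ when $I=[0,1]$. Integration by parts gives

$$\Big|\int_I\varphi f\,dt\Big|\le\|\varphi\|_I\sup_{I'\subset I}\Big|\int_{I'}f\,dt\Big|\tag{3}$$

for scalar or operator-valued $\varphi$. In particular, evaluating a Hilbert-valued integrand at $v=\dot\gamma(t)$ along an extremal costs only a constant factor.

LEMMA 1.1 *Let $g$ have spatial spectrum in $|\xi|\le2\lambda$, and put $g_j(t)=D_x^jg(t,\gamma)h^j/j!$. For $I'\subset I$ and $0\le j\le2$,*

$$\Big|\int_{I'}g_j\,dt\Big|\le C(\lambda\|h\|_I)^j\,T_I^*(g,\gamma).$$

*If $\|h\|_I\le A/\lambda$ and $0\le k\le3$, then*

$$\Big|\int_{I'}\Big(g(t,\gamma+h)-\sum_{j<k}g_j\Big)dt\Big|\le C_A(\lambda\|h\|_I)^k\,T_I^*(g,\gamma).$$

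Proof. Choose a Schwartz function $\psi$ with $\hat\psi=1$ on $|\xi|\le2$, and put $\psi_\lambda=\lambda^n\psi(\lambda\,\cdot)$. Then

$$g(t,\gamma+h)=\int g(t,\gamma+y)\,\psi_\lambda(h-y)\,dy.\tag{4}$$

Expand the kernel in $h$. As a function of $t$, its $j$th Taylor term has $\|\cdot\|_I$-norm at most $C(\lambda\|h\|_I)^jw_\lambda(y)$. The remainder of order $k$ obeys the corresponding bound when $\|h\|_I\le A/\lambda$. Apply (3) and the Cauchy–Schwarz inequality. ∎

The next proposition is an averaging estimate for curves whose *relative* motion is nearly free.

PROPOSITION 1.1 *Let $0<\epsilon<1$, $K=\lceil\lambda^\epsilon\rceil$ and $\delta=K/\lambda$. Let $\Gamma$ be a set of $C^1$ curves on $I_0\subset[0,1]$ with speeds at most $M$. Suppose that every difference $h$ of two of them satisfies, for $t_0\in I\subset I_0$ and $A\ge1$,*

$$|h(t_0)|+|I||\dot h(t_0)|\le A\delta\quad\Longrightarrow\quad |I|\operatorname{osc}_I\dot h\le MA/\lambda.\tag{5}$$

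*Let $\mu$ be a measure on $\Gamma$ such that, for all $(t,x,v)$,*

$$\mu\{|\gamma(t)-x|+|I_0||\dot\gamma(t)-v|\le1/\lambda\}\le D\lambda^{-2n}|I_0|^{-n}.\tag{6}$$

*Then, for $g\in\mathcal B_\lambda$,*

$$\int T_{I_0}^*(g,\gamma)^2d\mu\le C_{M,\epsilon}\,D\,\lambda^{-1+3\epsilon}(1+\delta/|I_0|)^n\,\|g\|_{2,I_0}^2.\tag{7}$$

Proof. Call a measure $\nu$ on curves $\zeta$ over $I\subset I_0$ *$A$-admissible* if the following two conditions hold:

- It is carried by curves $\gamma+\ell$ with $\gamma\in\Gamma$, $\ell$ affine and $\|\ell\|_I\le A\delta$.
- The law of $(\zeta(t),\dot\zeta(t))$ has density at most $A$ for every $t\in I$.

Let $B(\tau,A)$ be the least constant for which

$$\int\Big|\int_Ig(t,\zeta)\,dt\Big|^2d\nu\le B(\tau,A)\|g\|_{2,I}^2$$

whenever $|I|=\tau$, $\nu$ is $A$-admissible and $g\in\mathcal B_\lambda$. The speeds are at most $M+A\delta/\tau$, so

$$\iint_I|g(t,\zeta)|^2dt\,d\nu\le C_A(1+\delta/\tau)^n\|g\|_{2,I}^2.\tag{8}$$

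Hence $B(\tau,A)\le C_A\tau(1+\delta/\tau)^n$. We claim that

$$B(\tau,A)\le C_AB(\tau/K,A'),\tag{9}$$

where $A'$ depends only on $A,M,n$.

Write $I=[t_0,t_0+\tau]$. Tile phase space by boxes of side $\delta$ in position and $\delta/\tau$ in velocity. For each box $\beta$ containing the data at $t_0$ of some curve $\gamma+\ell$ as above, choose one such curve $\zeta_\beta$. Put $\Delta=[-\delta,\delta]^n\times[-\delta/\tau,\delta/\tau]^n$. Let $\nu'$ be the sum over $\beta$ of the images of Lebesgue measure on $\Delta$ under

$$(y,u)\mapsto\zeta_\beta+y+(t-t_0)u.$$

Each summand has phase-space density at most $1$ at every time. If curves from two summands have equal position and velocity at some time, then by (5) their boxes are at most $C_A$ boxes apart. Thus $\nu'$ is $A'$-admissible on every subinterval of $I$.

By (5), each curve of $\nu$ with data in $\beta$ has the form $\zeta_\beta+y+(t-t_0)u+e$, where $(y,u)\in\Delta$ and $|e|+\tau|\dot e|\le C_A/\lambda$. The law of $(y,u)$ has density at most $A$. Remove $e$ by (4) and one integration by parts. This gives

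$$\int\Big|\int_Ig\Big|^2d\nu\le C_A\sup_{\tilde g}\int\Big|\int_I\tilde g\Big|^2d\nu',$$

where $\tilde g$ runs over the spatial translates of $g$ truncated to intervals $[t_0,t_1]$.

Divide $I$ into $K$ equal intervals $I_j$. For fixed $\beta$ set

$$\Phi_j(y,u)=\int_{I_j}\tilde g(t,\zeta_\beta+y+(t-t_0)u)\,dt.$$

Take a Schwartz function $\phi\ge0$ with $\phi\ge1$ on $[-1,1]^n$ and spectrum in the unit ball, and put $\Omega=\phi(y/\delta)\phi(\tau u/\delta)$. By Fourier inversion, $\int\langle\Phi_j,\Phi_k\rangle\Omega\,dy\,du$ involves only times and frequencies with

$$|\xi-\xi'|\le1/\delta,\qquad|(t-t_0)\xi-(t'-t_0)\xi'|\le\tau/\delta.$$

These force $|t-t'|\le4\tau/K$, so the integral vanishes for $|j-k|>5$. Therefore

$$\int_\Delta\Big|\sum_j\Phi_j\Big|^2\le11\sum_j\int|\Phi_j|^2\Omega.$$

The weight $\Omega$ is dominated by a summable combination of indicators of translates of $\Delta$. Translating $\Delta$ amounts to replacing $\tilde g$ by $\tilde g(t,x+y_0+(t-t_0)u_0)$, which preserves $\mathcal B_\lambda$ and the norms. Summing over $\beta$ and using admissibility on each $I_j$ proves (9).

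Apply (9) until $\tau<K\delta$. This takes at most $1/\epsilon$ steps and gives

$$B(\tau,A)\le C_AK^2\lambda^{-1}(1+\delta/\tau)^n.$$

To pass to $T_I$ we use the Rademacher–Menshov argument. Any subinterval of $I$ consists of at most two dyadic subintervals from each of $O(\log\lambda)$ generations, and two pieces of length at most $1/\lambda$. Apply the last bound to the truncations of $g$ to the dyadic subintervals, and apply (8) to the two pieces. This bounds $\int T_I^2\,d\nu$ with an extra factor $C\log^2\lambda$. By translating $g$, the same bound holds for $T_I^*$.

Finally, add to each curve of $\mu$ an independent affine function $\ell=y+(t-t_0)u$, uniformly distributed over $|y|,\,|I_0||u|\le1/\lambda$. By (6), the resulting measure divided by $D$ is $C$-admissible. Lemma 1.1 gives $T_{I_0}(g,\gamma)\le CT_{I_0}^*(g,\gamma+\ell)$. This proves (7) with $T$ in place of $T^*$, and translating $g$ once more completes the proof. ∎

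THEOREM 1.1 *Assume (A1), (A2). There are increasing sets $\mathcal G_M$, $M=1,2,\dots$, whose union contains almost every extremal bounded by $R$, such that every difference $h$ of two curves of $\mathcal G_M$ satisfies*

$$\operatorname{osc}_I\dot h\le C_M\|h\|_I,\qquad\|h\|_{C^1}\le C_M\big(|h(t_0)|+|\dot h(t_0)|\big)\tag{10}$$

*for all $I$ and $t_0$. Moreover, for $\kappa<s-1/2$ and almost every such extremal $\gamma$,*

$$T^*(\mathbf L_\lambda,\gamma)\le C_\gamma\lambda^{-2-\kappa}\quad\text{for all }\lambda.\tag{11}$$

Proof. For a regular family $\Pi$ of curves bounded by $R$,

$$\iint|g(t,\gamma)|^2dt\,d\Pi\le C\|g\|_2^2.\tag{12}$$

By (2), along almost every extremal the series $\sum\mathbf F_\lambda$ and $\sum D_x\mathbf L_\lambda$ therefore converge in $L^2(0,1)$ to $\mathbf F$ and $D_x\mathbf L$. Let $\mathcal G(\theta,M)$ consist of the extremals with this property for which $T^*(\mathbf F_\lambda,\gamma)\le M\lambda^{-\theta}$ for all $\lambda$. Say that $\theta$ is *attained* if $\bigcup_M\mathcal G(\theta,M)$ has full measure. By (12), $\theta=1/2$ is attained.

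Let $\gamma,\gamma+h\in\mathcal G(\theta,M)$ with $\theta\ne1$, and put $r=\|h\|_I$. Subtract the two Euler equations and integrate over a subinterval of $I$. The difference in the velocity argument contributes at most $Cr$. By Lemma 1.1 and (3), the difference in the position argument contributes at frequency $\lambda$ at most $Cr\lambda^{1-\theta}$ if $\lambda r\le1$, and at most $C\lambda^{-\theta}$ otherwise. In the second case the two curves are estimated separately. Summing gives

$$\operatorname{osc}_I\dot h\le Cr^{\min(\theta,1)}.\tag{13}$$

Let $1/2\le\theta<1$, let $\epsilon$ be small, and suppose $|I|\le\lambda^{\theta-1}/K$. Under the premise of (5), inequality (13) gives $r\le2A\delta+C|I|r^\theta$. Hence $r\le CA\delta$ and $|I|\operatorname{osc}_I\dot h\le CA/\lambda$. So Proposition 1.1 applies to $\mathcal G(\theta,M)$ on intervals of length about $\lambda^{\theta-1}/K$. Dividing $[0,1]$ into such intervals and using the Cauchy–Schwarz inequality, we obtain

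$$\int_{\mathcal G(\theta,M)}T^*(g,\gamma)^2d\Pi\le C\lambda^{-\theta+4\epsilon}\|g\|_2^2,\qquad g\in\mathcal B_\lambda.\tag{14}$$

Take $g=\mathbf F_\lambda$. If $\theta<1$ is attained, then (2) and (14) show that every $\theta'<s+\theta/2$ is attained. Since $s+\theta/2\ge\theta+s-1/2$, finitely many steps attain some $\theta_*>1$.

Put $\mathcal G_M=\mathcal G(\theta_*,M)$. Then (13) is the first inequality in (10). The second follows by absorption on short intervals and iteration. Taking $g=\mathbf L_\lambda$ in (14), with $\theta$ close to $1$, proves (11). ∎

Thus a regular family is determined by its initial law. Wherever the flow exists, "almost every extremal" means the extremal of that flow issuing from almost every position and momentum.

## 2. The Jacobi condition without second derivatives

DEFINITION 2.1 *Let $\mathcal K$ be a space of absolutely continuous functions vanishing at $a$ and $b$. An arc $\gamma$ is a strong minimum relative to $\mathcal K$ if $J(\gamma+h)\ge J(\gamma)$ for all $h\in\mathcal K$ with $\|h\|_\infty$ small. When $\mathcal K$ contains all such functions, $\gamma$ is a strong local minimum. It is a weak local minimum if the inequality is required only when $\|\dot h\|_\infty$ is small.*

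For a smooth Lagrangian that is uniformly convex in $v$, conjugate points decide local minimality, except when the first one falls exactly at $b$. Clarke, Zeidan (1986) obtained sufficiency for $C^2$ data from a Riccati inequality. Młynarska (1997) used the dual inequality to obtain relative minima. Zeidan (1984) gave criteria for Hamiltonians with Lipschitz gradient, and Agrachev, Motta (2026) treat piecewise regular extremals.

Below $C^{1,1}$ no theory can cover all extremals: Hartman, Wintner (1951) constructed geodesics that do not minimize even locally. We know of no published Jacobi theory for almost every extremal at the regularity (A1), (A2).

The second variation can be written without $L_{xx}$. If $L$ is $C^2$ and $S(t)=\int_a^tL_{xx}\,dt'$ along $\gamma$, then the quadratic term of $J$ at $\gamma$ is

$$\mathcal Q(h)=\int_a^b\Big(\tfrac12\langle P\dot h,\dot h\rangle+\langle Gh,\dot h\rangle\Big)dt,\qquad P=L_{vv},\quad G=L_{vx}-S.\tag{15}$$

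We shall show that a continuous $S$ still exists along almost every extremal. The Jacobi system of (15) is

$$P\dot h=q-Gh,\qquad\dot q=G^T\dot h.$$

A point $c>a$ is *conjugate* to $a$ if this system has a nonzero solution with $h(a)=h(c)=0$. The dual Riccati inequality, (19) in Młynarska (1997), becomes for the integrand of (15)

$$\dot Q\ge(\mathrm{Id}-GQ)^TP^{-1}(\mathrm{Id}-GQ)+\epsilon\,\mathrm{Id}\quad\text{a.e., for some }\epsilon>0.\tag{16}$$

Here $Q$ is symmetric and Lipschitz, and it may be singular. Let $\mathcal K_Q$ consist of the functions $h=Qq$, with $q$ absolutely continuous, that vanish at $a$ and $b$. The following facts are standard.

PROPOSITION 2.1 *Let $P$ be continuous and positive definite, and let $G$ be bounded.*

*(i) If $(a,b]$ contains no conjugate point, $\mathcal Q$ is positive definite on $H_0^1$. If $(a,b)$ contains one, $\mathcal Q$ takes negative values.*

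*(ii) If (16) holds, $\mathcal Q$ is positive definite on the closure of $\mathcal K_Q\cap H_0^1$ in $H_0^1$.*

Proof. (i) The least eigenvalue of $\mathcal Q$ on $H_0^1(a,c)$ is continuous in $c$ and positive for $c$ near $a$. It decreases strictly, because an eigenfunction cannot vanish on an interval. It therefore vanishes precisely at the first conjugate point.

(ii) The integrand of (15) is at least $\langle q,\dot h\rangle-\frac12\langle P^{-1}(q-Gh),q-Gh\rangle$. For $h=Qq\in\mathcal K_Q$ we have $\int\langle q,\dot h\rangle=\frac12\int\langle\dot Qq,q\rangle$. Hence $\mathcal Q(h)\ge\frac\epsilon2\int|q|^2\ge c\int|h|^2$, and the last bound passes to the closure. ∎

## 3. The main results

Theorem 1.1 compares typical extremals with one another. Minimality requires more, because a competitor may follow an exceptional curve on which the oscillations of $L$ do not cancel.

At frequency $\lambda$, a competitor at distance $\rho$ from the extremal can choose among $(\lambda\rho)^n$ distinguishable positions. Summing over them loses a power that grows with $n$. We show instead that competitors can crowd together on only about $(\lambda\rho)^2$ time intervals, whatever the dimension. This matches their kinetic cost $\rho^2$.

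The proof is a multiscale entropy form of the bush and two-ends arguments for the Kakeya problem (Bourgain, 1991; Wolff, 1995). Submodularity for families of anisotropic boxes is also the mechanism of multislicing in Bénard, He (2024).

Fix $M$ and $0<\eta<1$, and let $1/\lambda\le\rho\le1$. Consider a finite indexed family $\mathcal Z$ of curves $\zeta=\gamma+h$. The curves $\gamma\in\mathcal G_M$ are required to have $\rho$-separated initial data $(\gamma(0),\dot\gamma(0))$, and

$$\|h\|_\infty\le\rho,\qquad\|\dot h\|_2\le\rho.\tag{17}$$

For an integer $p$ put $\Lambda_0=\lceil\lambda^{1/p^2}\rceil$. The intervals of *level* $j$ form the partition of $[0,1]$ into intervals of length $\tau_j=\Lambda_0^{-j}$. For $I=[t_0,t_1]$, the *$(I,\delta)$-cell* of $\zeta$ is $(\lfloor\zeta(t_0)/\delta\rfloor,\lfloor\zeta(t_1)/\delta\rfloor)\in Z^{2n}$. An evenly spread family would have about

$$\omega(|I|,\delta)=(\delta/\rho)^{2n}|I|^{-n}$$

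curves in a cell. Call $(\zeta,I)$ *heavy* if the $(I,1/\lambda)$-cell of $\zeta$ contains more than $\lambda^\eta\omega(|I|,1/\lambda)$ members of $\mathcal Z$, and *light* otherwise.

PROPOSITION 3.1 *Let $p$ be sufficiently large in terms of $n,\eta$, and let $\lambda$ be sufficiently large, independently of $\rho$ and $\mathcal Z$. At each level $d\ge1$ with $\tau_d\ge\lambda^{-2}$, the number of heavy pairs is at most $\lambda^\eta(\lambda\rho)^2\#\mathcal Z$.*

Proof. Put $\Lambda=\Lambda_0^p$, and note that $d\le2p^2$. The symbol $o(1)$ refers to $\lambda\to\infty$ with $p$ fixed.

*Step 1: geometry.* Let $\zeta,\zeta'\in\mathcal Z$ and $f=\zeta-\zeta'$. Let $I$ have level at least $1$, and take distinct $t,t'\in I$. We claim that

$$\sup_I|f|+|I|\sup_I|\dot\gamma-\dot\gamma'|\le C\frac{|I|}{|t-t'|}\Big(|f(t)|+|f(t')|+\rho|I|^{1/2}\Big).\tag{18}$$

Let $V=|I|\sup_I|\dot\gamma-\dot\gamma'|$. By (17), the perturbations oscillate on $I$ by at most $\rho|I|^{1/2}$, and $\|\gamma-\gamma'\|_I\le|f(t)|+2\rho+2V$. Comparing $\dot\gamma-\dot\gamma'$ with its mean between $t$ and $t'$, we get from (10)

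$$V\le\frac{|I|}{|t-t'|}\Big(|f(t)|+|f(t')|+2\rho|I|^{1/2}\Big)+C|I|\big(|f(t)|+\rho+V\big).$$

The last $V$ is absorbed because $|I|\le1/\Lambda_0$ is small, and (18) follows.

By (10), the data of the curves $\gamma$ are $c\rho$-separated at every time. With (18), this shows that an $(I,\delta)$-cell contains at most

$$C\,\omega\big(|I|,\max(\delta,\rho)\big)\tag{19}$$

members of $\mathcal Z$.

*Step 2: a uniform tree.* Suppose the number $\mathcal P$ of heavy pairs at level $d$ exceeds the stated bound. The heavy intervals of each curve are the leaves of a tree of intervals. Working upward from the leaves, pigeonhole the number of children dyadically and trim it to a power of two. Then pigeonhole the resulting sequence of powers over the curves.

We obtain a subfamily $\mathcal Z'$ and, for each of its curves, a subtree in which every node of level $j<d$ has exactly $k_j$ children. With $N=k_0\cdots k_{d-1}$,

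$$N\#\mathcal Z'\ge\mathcal P(C\log\lambda)^{-2d},\qquad\text{so}\qquad N\ge\lambda^{\eta-o(1)}(\lambda\rho)^2.\tag{20}$$

Choose $\zeta$ uniformly in $\mathcal Z'$, then a leaf of its subtree uniformly, and let $I_j$ be the level-$j$ ancestor of this leaf. Let $X_{j,\delta}$ record $I_j$ and the $(I_j,\delta)$-cell of $\zeta$. With $\mathbb H$ denoting Shannon entropy, put

$$u_j(\delta)=\frac{\mathbb H(\zeta\mid X_{j,\delta})-\log\omega(\tau_j,\delta)}{\log\lambda}.$$

For $j\ge1$, (19) gives

$$u_j(\delta)\le o(1)\ \text{ if }\delta\ge\rho,\qquad u_j(\delta)\le2n+1\ \text{ if }\delta\ge1/\lambda.\tag{21}$$

The variable $X_{d,1/\lambda}$ takes at most $\mathcal P/(\lambda^\eta\omega(\tau_d,1/\lambda))$ values, whereas $\mathbb H(\zeta,X_{d,1/\lambda})=\log(N\#\mathcal Z')$. By (20),

$$u_d(1/\lambda)\ge\eta-o(1).\tag{22}$$

*Step 3: two entropy inequalities.* Let $j\ge1$ and $\delta\ge\rho\tau_j^{1/2}$. We use repeatedly the inequality $\mathbb H(\zeta\mid X)\le\mathbb H(\zeta\mid X,Y)+\mathbb H(Y\mid X)$. First,

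$$u_{j+1}(\delta)\le u_j(\delta)+o(1).\tag{23}$$

To see this, fix $X_{j+1,\delta}$. Let $t$ be the left end of $I_{j+1}$, and let $t'$ be the end of $I_j$ farther from $t$. By (18), $\lfloor\zeta(t')/\delta\rfloor$ has at most $C\Lambda_0^n$ possible values. Once it is known, (18) applied at $t,t'$ locates $\zeta$ at the other end of $I_j$ to within $C\delta$. So $\mathbb H(X_{j,\delta}\mid X_{j+1,\delta})\le n\log\Lambda_0+C$, which gives (23).

Second, if $k_j\ge p$ and $j+p\le d$, then

$$u_{j+p}(\delta)\le\tfrac12u_j(\delta)+\tfrac12u_j(\Lambda\delta)+8np^{-2}+o(1).\tag{24}$$

Put $X=X_{j+p,\delta}$ and $W=X_{j,\Lambda\delta}$. Let $X'$ be a copy of $X$ that is conditionally independent of $X$ given $(\zeta,I_j)$, or equivalently given $(\zeta,W)$. This independence implies

$$\mathbb H(\zeta\mid X,W)+\mathbb H(\zeta\mid X',W)\le\mathbb H(\zeta\mid X,X',W)+\mathbb H(\zeta\mid W),$$

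since the right side minus the left is the mutual information of $X$ and $X'$ given $W$. By (18), $\mathbb H(W\mid X)\le C$. Hence

$$2\,\mathbb H(\zeta\mid X)\le\mathbb H(\zeta\mid X_{j,\delta})+\mathbb H(\zeta\mid W)+\mathbb H(X_{j,\delta}\mid X,X')+C.$$

With probability at least $1-3/p$, the level-$(j+1)$ ancestors of the two sampled intervals are distinct and nonadjacent. In that case (18) leaves at most $(C\Lambda_0)^{2n}$ values for $X_{j,\delta}$. In every case it leaves at most $(C\Lambda)^{2n}$. Thus $\mathbb H(X_{j,\delta}\mid X,X')\le8n\log\Lambda_0+C$. Inequality (24) now follows from the identity

$$\omega(\tau_{j+p},\delta)^2=\omega(\tau_j,\delta)\,\omega(\tau_j,\Lambda\delta).$$

*Step 4: iteration.* Walk from level $1$ to level $d$. At level $j$, take a *long* step to $j+p$ if $k_j\ge p$ and $j+p\le d$. Otherwise step to $j+1$. If there are $q$ long steps, then $q\le2p$ and $N\le\Lambda^{q+1}p^d$.

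Define $z_0$ by $1/\lambda=\rho\Lambda^{z_0-q/2}$. For large $\lambda$, (20) gives $\Lambda^{2z_0}\ge\lambda^\eta\Lambda^{-2}$. Since $\Lambda\le\lambda^{2/p}$, we have $z_0\ge\eta p/4-1$, which exceeds $1$ for large $p$.

Suppose level $j$ is reached after $i$ long steps. We claim that, whenever $\delta=\rho\Lambda^{z-i/2}\ge1/\lambda$,

$$u_j(\delta)\le(2n+1)\frac{(z-z_0)^2+i/4}{(z_0-1)^2}+\frac{8ni}{p^2}+o(1).\tag{25}$$

For $z\le1$ this follows from the second bound in (21). For $z>1$ we argue by induction along the walk, starting from the first bound in (21). After $i$ long steps we have $\tau_j\le\Lambda^{-i}$, so (23) and (24) are available whenever the parameter $z$ at the starting level is nonnegative.

A short step preserves (25), by (23). A long step, by (24), averages the previous bounds at $z-\frac12$ and $z+\frac12$. This adds exactly $1/4$ to the numerator. The claim follows.

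At $j=d$ and $z=z_0$, (25) gives $u_d(1/\lambda)\le C_n/(\eta^2p)+o(1)$. For large $p$ this contradicts (22). ∎

We can now control all competitors at once.

PROPOSITION 3.2 *Assume (A1), (A2). There is $\kappa\in(0,s-1/2)$ such that, for almost every extremal $\gamma$ bounded by $R$,*

$$T(\mathbf L_\lambda,\gamma+h)\le C_\gamma\lambda^{-\kappa}\rho^2\tag{26}$$

*for all $\lambda$, all $\rho\in[1/\lambda,1]$ and all $h$ satisfying (17).*

Proof. Put $\eta=(s-1/2)/(2n+5)$ and $\kappa=\eta/2$. Choose $p$ as in Proposition 3.1, so large that $\Lambda_0\le\lambda^\eta$ for large $\lambda$. We may take $\rho$ dyadic. If $\rho\ge\lambda^{-1/2+\eta}$, the last bound in (2) already gives (26). So assume that $m=\lambda\rho$ satisfies $m^2\le\lambda^{1+2\eta}$.

Fix $\Pi$ and $M$. Let $Y$ be the set of $\gamma\in\mathcal G_M$ for which some $h$ satisfying (17) has $T(\mathbf L_\lambda,\gamma+h)>\lambda^{-\kappa}\rho^2$. We show that $Y$ has outer measure at most $\lambda^{-\eta}$ for large $\lambda$. There are $O(\log\lambda)$ values of $\rho$, so the Borel–Cantelli lemma will finish the proof.

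Suppose otherwise. Choose a maximal subset of $Y$ with $\rho$-separated initial data, and an offending $h$ for each of its members. Regularity of $\Pi$ shows that the resulting family satisfies

$$\rho^{2n}\#\mathcal Z\ge c\lambda^{-\eta}.\tag{27}$$

Let $j_0$ be the first level with $\tau_{j_0}\le\min(m^{-2},\lambda^{-2\eta})$. Let $d\ge j_0$ be the first level with $\tau_d\le\lambda^{-1-2\eta}$. For each $\zeta$, start from the partition of level $j_0$ and subdivide the heavy intervals repeatedly, stopping at level $d$.

By Proposition 3.1, the average number of light intervals in these partitions is at most $Cm^2\lambda^{3\eta}$. The average number of remaining heavy intervals is at most $m^2\lambda^\eta$. By (2), the heavy intervals contribute to the average of $T(\mathbf L_\lambda,\zeta)$ at most

$$Cm^2\lambda^\eta\cdot\lambda^{-1-2\eta}\cdot\lambda^{-1}=C\lambda^{-\eta}\rho^2.\tag{28}$$

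Now fix $I=[t_0,t_1]$ of a level between $j_0$ and $d$. Let $\Gamma$ consist of the curves $\gamma+h(t_0)$ for which $(\gamma+h,I)$ is light, and give each of them mass $\rho^{2n}$. Since $\|h-h(t_0)\|_I\le2\rho|I|^{1/2}\le2/\lambda$, Lemma 1.1 gives

$$T_I(\mathbf L_\lambda,\zeta)\le CT_I^*(\mathbf L_\lambda,\gamma+h(t_0)).$$

We apply Proposition 1.1 to $\Gamma$ with $\epsilon=\eta$. Under the premise of (5) on a subinterval of $I$, inequality (10) and absorption bound the oscillation of the relative velocity by $C(A\delta+\rho)$. Since $|I|(\delta+\rho)\le C/\lambda$, condition (5) holds.

By (5), curves of $\Gamma$ lying in one of the sets in (6) stay within $C/\lambda$ of each other on $I$. The corresponding curves $\zeta$ therefore occupy a bounded number of cells, all of them light. Hence (6) holds with $D=C\lambda^\eta$. Also $\delta/|I|\le C\lambda^{4\eta}$.

Sum (7) over the intervals of the boundedly many levels, and use (2) and (27):

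$$\frac1{\#\mathcal Z}\sum_{(\zeta,I)\ \mathrm{light}}T_I(\mathbf L_\lambda,\zeta)^2\le C\lambda^{-3-2s+(4n+5)\eta}.$$

By the Cauchy–Schwarz inequality, the light intervals of the partitions contribute to the average of $T(\mathbf L_\lambda,\zeta)$ at most

$$Cm\lambda^{-3/2-s+(2n+4)\eta}=Cm\lambda^{-2-\eta}\le C\lambda^{-\eta}\rho^2.$$

Together with (28), this contradicts the choice of $\mathcal Z$ for large $\lambda$. ∎

THEOREM 3.1 *Let $n\ge1$ and assume (A1), (A2). For almost every extremal $\gamma$ there is a continuous symmetric matrix function $S$ such that the form (15) has the following properties.*

*(i) For $h\in H_0^1$,*

$$J(\gamma+h)=J(\gamma)+\mathcal Q(h)+o(\|\dot h\|_2^2)\quad\text{as }\|\dot h\|_\infty\to0.$$

*If $(a,b)$ contains a point conjugate to $a$, then $\gamma$ is not a weak local minimum.*

*(ii) If $(a,b]$ contains no point conjugate to $a$, then $\gamma$ is a strong local minimum for the problem V. More precisely, there are $c,\epsilon>0$ such that*

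$$J(\gamma+h)\ge J(\gamma)+c\|\dot h\|_2^2\tag{29}$$

*for all absolutely continuous $h$ with $h(a)=h(b)=0$ and $\|h\|_\infty\le\epsilon$.*

*(iii) If the dual Riccati inequality (16) has a solution $Q$, then the same conclusion holds relative to $\mathcal K_Q$.*

*The assertions hold simultaneously on all subintervals. In particular, all sufficiently short subarcs of almost every extremal are strong local minima.*

Proof. By Rademacher's theorem for Hilbert-valued maps, for almost every $\gamma$ the function $\mathbf L$ is differentiable at $(t,\gamma(t))$ for almost all $t$. Then (1) gives $\frac d{dt}L_v=L_x$ along $\gamma$. Fix such a $\gamma\in\bigcup\mathcal G_M$ satisfying (11) and (26).

Arcs with $\dot h\notin L^2$ have infinite cost, so let $h\in H_0^1$ with $\|h\|_\infty\le1$. Let $E$ be the Weierstrass excess function. The Euler equation yields

$$J(\gamma+h)-J(\gamma)=\int E(t,\gamma+h,\dot\gamma,\dot\gamma+\dot h)\,dt+R_1(h)+R_2(h),\tag{30}$$

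where

$$R_1(h)=\int\big(L(t,\gamma+h,\dot\gamma)-L(t,\gamma,\dot\gamma)-L_x(t,\gamma,\dot\gamma)h\big)dt,$$

$$R_2(h)=\int\langle L_v(t,\gamma+h,\dot\gamma)-L_v(t,\gamma,\dot\gamma),\dot h\rangle\,dt.$$

Put $\rho=\|\dot h\|_2$, so that $\|h\|_\infty\le\rho$. Differentiability, the Lipschitz bound and dominated convergence give $R_2(h)=\int\langle L_{vx}h,\dot h\rangle+o(\rho^2)$ as $\rho\to0$.

Define

$$S_\lambda(t)=\int_0^tD_x^2\mathbf L_\lambda(t',\gamma(t'))\big|_{v=\dot\gamma(t')}\,dt'.$$

By Lemma 1.1, (3) and (11), $\|S_\lambda\|_\infty\le C\lambda^{-\kappa}$. So $S=\sum S_\lambda$ is continuous and symmetric.

Expand $R_1$ in frequencies, and subtract from the $\lambda$th term its quadratic part

$$\tfrac12\int\langle\dot S_\lambda h,h\rangle=-\int\langle S_\lambda h,\dot h\rangle.$$

If $\lambda\rho\le1$, Lemma 1.1 and (11) bound the remainder by $C(\lambda\rho)^3\lambda^{-2-\kappa}$. If $\lambda\rho>1$, they bound each of the three Taylor terms by $C\lambda^{-\kappa}\rho^2$. In that case (26) and (3) give the same bound for the term evaluated at $\gamma+h$. The remainders therefore sum to $O(\rho^{2+\kappa})$, and

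$$R_1(h)+R_2(h)=\int\langle Gh,\dot h\rangle\,dt+o(\|\dot h\|_2^2)\quad\text{as }\|\dot h\|_2\to0.\tag{31}$$

Assertion (i) follows from (30), (31), continuity of $L_{vv}$ and Proposition 2.1.

For (ii) and (iii) we use the indirect method of Hestenes (1966). By Proposition 2.1, it is enough to prove (29) on a closed subspace $\mathcal K\subset H_0^1$ on which $\mathcal Q$ is positive definite. If (29) fails there, we find nonzero $h_k\in\mathcal K$ with

$$\|h_k\|_\infty\to0,\qquad J(\gamma+h_k)-J(\gamma)\le\rho_k^2/k,\qquad\rho_k=\|\dot h_k\|_2.$$

The excess term in (30) is at least $c\rho_k^2/2$, whereas $|R_1|+|R_2|\le C\|h_k\|_\infty(1+\rho_k)$. Hence $\rho_k\to0$. Along a subsequence, $\dot h_k\to0$ almost everywhere, and $u_k=h_k/\rho_k$ converges to some $u\in\mathcal K$ weakly in $H_0^1$ and uniformly.

The excess function equals $\frac12\langle P_k\dot h_k,\dot h_k\rangle$, where $P_k\ge c\,\mathrm{Id}$ and $P_k\to P$ almost everywhere. Egorov's theorem and weak lower semicontinuity give

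$$\liminf\int\langle P_k\dot u_k,\dot u_k\rangle\ge\max\Big(c,\int\langle P\dot u,\dot u\rangle\Big).$$

Divide (30) by $\rho_k^2$ and use (31). We get $\mathcal Q(u)\le0$, so $u=0$. The same limit then gives $c/2\le0$, a contradiction.

Variations on a subinterval may be extended by zero, so the argument covers all subintervals. On short ones $\mathcal Q$ is positive definite by the Poincaré inequality. ∎

For example, take a metric on $R^n$ that is comparable to the Euclidean one. Suppose it is $C^{1,\alpha}$ with $\alpha>1/2$, or Lipschitz and $W^{2,p}_{loc}$ with $p>1$. Then all sufficiently short subarcs of almost every geodesic are shortest curves. Indeed, on a very short interval a competitor of smaller energy cannot leave the neighbourhood in (29).

It remains to test the assumptions.

THEOREM 3.2 *In each of the following cases there is a potential $U(t,x)$ such that, for $L=\frac12|v|^2-U$, almost every extremal fails to be a weak local minimum on every subinterval of $[0,1]$.*

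*(i) The dimension is arbitrary, and $U$ has bounded gradient and is $C^{1,\alpha}$ for every $\alpha<1/2$.*

*(ii) A number $0<\beta<1$ and an integer $\sigma\ge1$ are given, $n$ is sufficiently large, and $U\in C^\beta\cap L^2(dt;H^\sigma_{loc})$ with $\nabla_xU\in L^1(dt;L^\infty)$.*

In both cases the force is bounded by an integrable function of $t$. The construction following Definition 1.1 therefore provides regular families for all bounded sets of initial data.

Proof. Put $\lambda_k=2^{k!}$, and let $(t_k)$ list every rational of $(0,1)$ infinitely often. We take $U=\sum U_k$, summed over large $k$. For an extremal $\gamma$ and a smooth $h$ vanishing at the ends,

$$J(\gamma+h)-J(\gamma)=\tfrac12\int|\dot h|^2-\sum_j\Delta_j,$$

$$\Delta_j=\int\big(U_j(t,\gamma+h)-U_j(t,\gamma)-\nabla U_j(t,\gamma)h\big)dt.$$

Fix $\Pi$, a bound $R$ for the extremals, a rational interval, and a rational $t_*$ inside it. Take a smooth $\varphi$ supported in that interval and equal to $1$ near $t_*$. Let $k\to\infty$ through the indices with $t_k=t_*$.

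(i) Choose $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and put

$$U_k=\lambda_k^{-3/2+1/k}\chi(k(t-t_k))\cos(\lambda_k\Psi_k),\qquad\Psi_k=x_1-\tfrac12k^2(t-t_k)^2.$$

The $C^{1,\alpha}$ norm of $U_k$ is at most $Ck^2\lambda_k^{\alpha-1/2+1/k}$, which gives the stated regularity.

The function $\psi_k(t)=\Psi_k(t,\gamma(t))$ satisfies $\ddot\psi_k=-k^2+O(1)$. It has one critical point $c_k$, and $|c_k-t_*|\le R/k^2$. Put $\vartheta_k=\lambda_k\psi_k(c_k)-\pi/4$. Then

$$k\lambda_k^{1/2}\int\chi(k(t-t_*))e^{i\lambda_k\psi_k}dt=\sqrt{2\pi}\,e^{i\vartheta_k}+o(1).$$

To justify this, substitute $u=k\lambda_k^{1/2}(t-c_k)$. The phase minus its critical value tends to $-u^2/2$ on bounded sets. Its derivative is monotone and has modulus at least $|u|/2$, so van der Corput's test bounds the part $|u|>A$ by $C/A$.

Take $h=\pm2\pi\lambda_k^{-1}\varphi\,e_1$. This shift leaves $U_k$ unchanged. With the right sign,

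$$\Delta_k=(2\pi)^{3/2}k^{-1}\lambda_{k-1}\lambda_k^{-2}\big(|\sin\vartheta_k|+o(1)\big).$$

Second derivatives bound the terms $j<k$ by $C\lambda_{k-1}^{5/6}\lambda_k^{-2}$ in total. First derivatives bound the terms $j>k$ by $C\lambda_k^{-2}$. The kinetic term is also $O(\lambda_k^{-2})$. A weak local minimum must therefore have $\sin\vartheta_k\to0$.

Suppose $|\sin\vartheta_k|\le\epsilon$, and put $\tau=\epsilon^{1/2}k^{-1}\lambda_k^{-1/2}$. For $|t-c_k|\le\tau$, the point $(t,\gamma,\dot\gamma)$ lies in the set where $|x|,|v|\le R$ and

$$|t-t_*|\le2R/k^2,\qquad|v_1-k^2(t-t_*)|\le2k^2\tau,\qquad|\sin(\lambda_k\Psi_k-\pi/4)|\le2\epsilon.$$

This set has volume at most $C\tau\epsilon$, and the curve spends time at least $2\tau$ in it. Regularity gives $\Pi\{|\sin\vartheta_k|\le\epsilon\}\le C\epsilon$. By Fatou's lemma, the extremals with $\sin\vartheta_k\to0$ form a null set.

(ii) Fix $(1+\beta)/2<\beta'<1$ and put $r_k=\lambda_k^{-\beta'}$. Let $\phi\ge0$ be a smooth compactly supported function on $R^{1+n}$ equal to $1$ near $0$, and set

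$$U_k=\lambda_k^{-\beta}\sum_{z\in r_kZ^n}\phi\big(\lambda_k(t-t_k,\,x-z)\big).$$

The lacunary sum is $C^\beta$, and $\|\nabla_xU_k\|_{L^1L^\infty}\le C\lambda_k^{-\beta}$. The square of the local $L^2H^\sigma$ norm of $U_k$ is at most $C\lambda_k^{2\sigma-n(1-\beta')}$. So $U$ has the stated regularity once $n(1-\beta')>2\sigma$.

The extremals meeting the support of $U_k$ have measure $O((\lambda_kr_k)^{-n})$. Almost every extremal therefore misses this support for infinitely many of our indices. For such $k$, take $h=\varphi\cdot(z-\gamma(t_*))$, where $z$ is a nearest point of $r_kZ^n$. Then $\Delta_k\ge c\lambda_k^{-1-\beta}$. All the other terms together are $O(\lambda_{k-1}^2r_k^2+\lambda_{k+1}^{-\beta})=o(\lambda_k^{-1-\beta})$. Since $\|h\|_{C^1}\to0$, the extremal is not a weak local minimum. ∎

Theorems 3.1 and 3.2(i) show that $1/2$ is the critical exponent in (A2) in every dimension. We have not decided the case $s=1/2$ itself.

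## References

AGRACHEV, A.A., MOTTA, M. (2026) Second order optimality conditions for piecewise regular extremals in optimal control. arXiv:2607.10434.

AMBROSIO, L. (2004) Transport equation and Cauchy problem for BV vector fields. *Invent. Math.*, **158**, 227–260.

BÉNARD, T., HE, W. (2024) Multislicing and effective equidistribution for random walks on some homogeneous spaces. arXiv:2409.03300.

BOURGAIN, J. (1991) Besicovitch type maximal operators and applications to Fourier analysis. *Geom. Funct. Anal.*, **1**, 147–187.

CATELLIER, R., GUBINELLI, M. (2016) Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.*, **126**, 2323–2366.

CHAMPAGNAT, N., JABIN, P.-E. (2010) Well-posedness in any dimension for Hamiltonian flows with non BV force terms. *Comm. Partial Differential Equations*, **35**, 786–816.

CLARKE, F.H., ZEIDAN, V. (1986) Sufficiency and the Jacobi condition in the calculus of variations. *Can. J. Math.*, **38**, 1199–1209.

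DIPERNA, R.J., LIONS, P.-L. (1989) Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.*, **98**, 511–547.

GOLSE, F., LIONS, P.-L., PERTHAME, B., SENTIS, R. (1988) Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.*, **76**, 110–125.

HARTMAN, P., WINTNER, A. (1951) On the problems of geodesics in the small. *Amer. J. Math.*, **73**, 132–148.

HESTENES, M.R. (1966) *Calculus of Variations and Optimal Control Theory.* New York, Wiley.

MŁYNARSKA, E. (1997) Sufficient optimality conditions and the dual dynamic programming for the calculus of variations. *Control and Cybernetics*, **26**, 4.

WOLFF, T. (1995) An improved bound for Kakeya type maximal functions. *Rev. Mat. Iberoamericana*, **11**, 651–674.

ZEIDAN, V. (1984) First and second order sufficient conditions for optimal control and the calculus of variations. *Appl. Math. Optim.*, **11**, 209–226.
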